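# An Integrator Criterion for Safety Filters under Singular Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter based on a Control Barrier Function (CBF) should protect a plant from every nominal input, yet it is usually designed on a model that neglects fast dynamics. We ask which fast subsystems can be neglected by all such filters, uniformly in the nominal input. We consider control-affine plants driven by smooth, bounded, stable fast dynamics with a compact command set. If the fast subsystem has at least two independent blocks and satisfies a reachability condition, it can be neglected exactly when its tracking error is the time derivative of a function of its state. For coupled analytic dynamics with at least two commands and a generic linearization, this identity is necessary up to a change of clock, and it is sufficient if the clock does not run backward. In the sufficient cases, an explicit composite CBF certifies safety with a margin linear in the fast time constant. In both classes, if the identity fails, a rapidly varying nominal input defeats the filters of suitable plants for all small margins, by an amount that does not shrink with the time constant. Examples separate torque-commanded from speed-commanded rotors, and Newton from gradient control allocation.

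## I. Introduction

Autonomous systems increasingly receive their commands from learned policies, planners, and human operators that offer no safety guarantee. Safety filters address this problem by correcting any proposed command before it reaches the plant [1]. The most common filter projects the command onto the set allowed by a Control Barrier Function (CBF) [2]. Its guarantee does not depend on how the nominal command is generated.

Since CBFs are hard to construct in high dimension, filters are often designed on reduced-order models (see the survey [3]). The works [4], [5] transfer safety to the full system through tracking certificates. In [6], the barrier constraint is modified by using integral quadratic constraints on the neglected dynamics.

Singular perturbation theory [7] offers a complementary route, based on the speed of the neglected dynamics. It has been used for robust safety [8], local filters [9], and adaptive CBFs [10]. The closest work is that of Di Gregorio, Carnevale, and Notarstefano [11], [12]. Given a smooth policy that is safe with a margin for the reduced model, and exponentially stable fast dynamics, they construct nested invariant sets that recover the reduced safe set in the singular limit. Their speed threshold depends on the derivative of the policy, in line with the bounds on input derivatives used in stability analysis [13]. It therefore does not cover all the nominal inputs that a filter may receive.

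Averaging theory shows that rapidly varying inputs can produce slow motions absent from the reduced model [14], [15]. This alone does not decide whether a filter fails. The filter confines the command to a half-space, and an averaging error matters only if it crosses the boundary of that half-space.

The main contribution of this paper is a structural characterization of the fast subsystems that preserve every CBF filter of every control-affine plant. For smooth, bounded, stable fast dynamics with two or more independent blocks and a reachability property, they are exactly those containing an *integrator*: a function of the state whose derivative is the tracking error. For coupled analytic dynamics with at least two commands and a generic linearization, an integrator is still necessary, possibly running on a state-dependent clock. An integrator whose clock does not run backward gives a composite CBF valid for all nominal inputs. In both classes, the absence of an integrator causes safety violations that do not vanish with the time constant. If the fast dynamics do not depend on the slow state, a single-integrator plant then has no safe initial state at all when the margin and the time constant are small.

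Several ingredients are classical. Recovering a state function from integrals that vanish on closed orbits is the idea of Livšic's theorem [16]. For linear fast dynamics, our composite CBF uses the familiar first-order correction of the slow variable [7]. One step uses the description of direction-preserving maps as dilatations [17]. Finally, the conclusion resembles the internal model principle [18]–[20]. There, the hypothesis is regulation. Here, every subsystem considered already tracks constant commands exactly, and safety forces the additional structure.

Section II recalls safety filters, Section III states the problem, and Section IV presents two scenarios. Section V gives the results, which are proved in the Appendix. Section VI applies them.

*Notation.* Smooth means $C^\infty$. The symbol $\|\cdot\|$ denotes the Euclidean norm, $\nabla h$ a gradient, and $\partial_z$ the Jacobian with respect to $z$. The closed ball with center $x$ and radius $r$ is $\mathbb B_r(x)$.

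## II. Preliminaries on Safety Filters

Let $\mathcal X\subseteq\mathbb R^n$ be open, and let $\mathcal U\subset\mathbb R^m$ be compact and convex with nonempty interior. A *plant* is a system

$$\dot x=f(x)+G(x)u,\qquad x\in\mathcal X,\quad u\in\mathcal U,\tag{1}$$

with $f$ and $G$ smooth.

**Definition 1 (Safety Filter).** A *filter* for (1) is a triple $(h,\alpha,\eta)$ such that:

- $h:\mathbb R^n\to\mathbb R$ is $C^2$, and $\mathcal C:=\{x\mid h(x)\ge0\}$ is a nonempty compact subset of $\mathcal X$;
- $\alpha:\mathbb R\to\mathbb R$ is locally Lipschitz and strictly increasing, with $\alpha(0)=0$;
- the margin $\eta$ is positive, and for all $x\in\mathcal C$ the following set is nonempty:

$$\mathcal U_\eta(x):=\{u\in\mathcal U\mid\nabla h(x)^\top(f(x)+G(x)u)\ge-\alpha(h(x))+\eta\}.$$

Given a nominal input $u^{\rm des}$, the filter applies

$$u(t)=\arg\min_{v\in\mathcal U_\eta(x(t))}\|v-u^{\rm des}(t)\|^2.\tag{2}$$

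A nominal input in $\mathcal U_\eta(x(t))$ passes unchanged. Hence, safety for every nominal input means safety for every measurable selection $u(t)\in\mathcal U_\eta(x(t))$. For the model (1), each such selection keeps $\mathcal C$ forward invariant.

## III. Filters under Singular Perturbations: Problem Statement

We consider the feedback interconnection

$$\dot x=f(x)+G(x)y,\qquad\epsilon\dot z=g(z,x,u),\qquad y=c(z,x,u),\tag{3}$$

where $z\in\mathbb R^p$ is the fast state, $u$ is the command, $y\in\mathbb R^m$ is the effort actually delivered, and $\epsilon>0$. We call $(g,c)$ the *fast subsystem*.

### A. Lifting of Reduced-Order Filters

**Assumption 1.** There is a compact set $\mathcal Z\subset\mathbb R^p$ such that $g$ and $c$ are smooth near $\mathcal Z\times\mathcal X\times\mathcal U$. The set $\mathcal Z$ is forward invariant for the fast equation under all continuous $x(\cdot)$ in $\mathcal X$ and measurable $u(\cdot)$ in $\mathcal U$. □

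A *filtered solution* is a solution of (3) with $z(0)\in\mathcal Z$ and $u(t)\in\mathcal U_\eta(x(t))$ for almost all $t$.

**Definition 2 (Transparency).** A filter *lifts* if, for every $\delta>0$, there is $\bar\epsilon>0$ such that, for $\epsilon\in(0,\bar\epsilon)$, all filtered solutions with $h(x(0))\ge\delta$ keep $x$ in $\mathcal C$. The fast subsystem is *transparent* if every filter of every plant lifts. □

The threshold $\bar\epsilon$ may depend on the plant, the filter, and $\delta$, but not on the nominal input. Our goal is to characterize transparency.

### B. Boundary Layer System

Freezing $x$ and setting $\tau=t/\epsilon$ gives

$$\frac{dz}{d\tau}=g(z,x,u),\qquad y=c(z,x,u).\tag{4}$$

**Assumption 2.** For every constant $(x,u)\in\mathcal X\times\mathcal U$, system (4) has an equilibrium $z^{\rm eq}(x,u)\in\mathcal Z$ that attracts $\mathcal Z$. At this equilibrium, $\partial_zg$ is Hurwitz and $y=u$. □

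The last condition labels each command by the effort it produces at steady state. Thus, the reduced model of (3) is (1). Since the nominal input is arbitrary, we must also study (4) with a varying command.

**Definition 3 (Excursion and Leak).** An *excursion* at $(x,\bar u)\in\mathcal X\times\operatorname{int}\mathcal U$ is a piecewise continuous command $w:[0,\infty)\to\mathcal U$ that equals $\bar u$ for large $\tau$. Its *area* is

$$\mathcal E(w):=\int_0^\infty(w(\tau)-y(\tau))\,d\tau,$$

where $y$ is the response of (4) from $z^{\rm eq}(x,\bar u)$. A *leak* at $(x,\bar u)$ is an excursion $w$ together with a vector $\nu\in\mathbb R^m$ such that

$$\nu^\top(w(\tau)-\bar u)=0\ \text{ for all }\tau,\qquad\nu^\top\mathcal E(w)>0.$$

In a leak, the command stays in a hyperplane while the delivered effort falls, on balance, to one side of it. The following structure prevents this.

**Definition 4 (Integrator).** A *clocked integrator* is a pair of maps $\psi(x,z)\in\mathbb R^m$ and $\varphi(x,z)\in\mathbb R$, smooth near $\mathcal X\times\mathcal Z$, such that

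$$\partial_z\psi\,g=k\,u-c,\qquad k:=1-\partial_z\varphi\,g,\tag{5}$$

on $\mathcal Z\times\mathcal X\times\mathcal U$. If $\varphi=0$, so that $\partial_z\psi\,g=u-c$, we call $\psi$ an *integrator*. □

Along (4), identity (5) reads $y\,d\tau=u\,d(\tau-\varphi)-d\psi$. Up to a bounded term, the delivered impulse equals the commanded impulse measured with the clock $\tau-\varphi$. The rate of this clock is $k$.

Finally, let $\mathcal R(x)\subseteq\mathcal Z$ be the closure of the set that (4) can reach from an equilibrium. It is invariant and contains all the equilibria $z^{\rm eq}(x,u)$, so it does not depend on which one is chosen. One of our statements uses the following condition.

**Assumption 3.** For each $x\in\mathcal X$, either $\mathcal R(x)=\mathcal Z$, or $g$ and $c$ are analytic in $(z,u)$ and $\mathcal R(x)$ has nonempty interior. □

If $g$ and $c$ do not depend on $x$, this can always be arranged by replacing $\mathcal Z$ with $\mathcal R$, that is, by considering only reachable initial fast states.

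## IV. Motivating Scenarios

### A. Plants with Several Actuators

We say that the fast subsystem *splits* if $z=(z_1,z_2)$, $\mathcal U=\mathcal U_1\times\mathcal U_2$, and

$$\epsilon\dot z_i=g_i(z_i,x,u_i),\qquad y_i=c_i(z_i,x,u_i),\qquad i=1,2,$$

where each block has at least one command. The blocks may have any order, and they may interact through $x$. Additional blocks can be grouped.

The joint motors of the arm in [12] have this form. So do rotors with speed $\omega_i>0$ and normalized thrust $y_i=\omega_i^2$, under either of the models

$$\epsilon\dot\omega_i=\sqrt{u_i}-\omega_i\quad\text{(speed-commanded)},\tag{6a}$$

$$\epsilon\dot\omega_i=u_i-\omega_i^2\quad\text{(torque-commanded)}.\tag{6b}$$

Both are exponentially stable and give the same reduced model.

### B. Plants with an Online Allocation Algorithm

Suppose that the effort is $y=c(z)$, where $c$ is an analytic diffeomorphism of $\mathbb R^m$ with Jacobian $J$. An algorithm adjusts the setting $z$ to solve $c(z)=u$, by using either

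$$\epsilon\dot z=J(z)^\top(u-c(z))\quad\text{(gradient flow)},\tag{7a}$$

$$\epsilon\dot z=J(z)^{-1}(u-c(z))\quad\text{(Newton flow)}.\tag{7b}$$

In both cases, $\epsilon\dot y$ is a positive definite matrix times $u-y$. Hence, Assumptions 1 and 2 hold with $\mathcal Z=c^{-1}(\mathbb B_1(0))$ and $\mathcal U$ a small ball centered at the origin. These subsystems generally do not split.

## V. Filters under Singular Perturbations: Main Results

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

1. ***Independent blocks.*** *Suppose that the fast subsystem splits and Assumption 3 holds. Then the following are equivalent:*

   *(a) the fast subsystem is transparent;*

   *(b) every excursion has zero area;*

   *(c) the fast subsystem has an integrator.*

   *If they fail, then for every $\bar u\in\operatorname{int}\mathcal U$ there is a leak at $(x_0,\bar u)$ for some $x_0$.*

2. ***Coupled dynamics.*** *Suppose that $m\ge2$ and that $g$ and $c$ are analytic in $(z,u)$. Suppose also that, for each $x$, there is an equilibrium with command in $\operatorname{int}\mathcal U$ at which $(\partial_zg,\partial_ug)$ is controllable and every eigenvalue of $\partial_zg$ has geometric multiplicity less than $m$. If the fast subsystem has no clocked integrator, then it has a leak and is not transparent. If it has a clocked integrator with $k\ge0$, then it is transparent.*

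3. ***Fragility.*** *Suppose that $m\ge2$ and that $z^{\rm eq}(x_0,\cdot)$ is nonconstant for some $x_0$. Then there is $v\in\mathbb R^m$ such that the subsystem $(g,\,c+\theta\|g\|^2v)$ has a leak, and is not transparent, for all $\theta\in\mathbb R$ with at most one exception.* □

The linear condition in the second statement holds for any controllable linearization with distinct eigenvalues. In that statement, the necessary and the sufficient conditions differ by the sign of $k$, and we do not claim that $k\ge0$ is necessary. Since $k=1$ at equilibria, the sign condition always holds near an operating point.

The perturbation in the third statement changes neither the reduced model nor the fast state equation. Thus, under the hypotheses of that statement, no condition on these two objects alone guarantees transparency.

The next two theorems describe the two sides of the criterion. The first gives counterparts of the three conclusions of [12] that hold for all nominal inputs. It needs no stability assumption.

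**Theorem 2.** *Let Assumption 1 hold, and suppose that there is a clocked integrator with $k\ge0$. For every plant and filter, there are a $C^1$ function $W\ge1$ on $\mathcal C\times\mathcal Z$ and a constant $M>0$, with $M$ independent of $\eta$, such that*

$$V_\epsilon:=h-\epsilon W,\qquad\mathcal C_{\rm full}(\epsilon):=\{(x,z)\in\mathcal C\times\mathcal Z\mid V_\epsilon(x,z)\ge0\}$$

*have the following properties.*

1. ***Invariance.*** *If $\epsilon\le\min\{\eta,1\}/M$, every filtered solution starting in $\mathcal C_{\rm full}(\epsilon)$ remains there.*
2. ***Nesting.*** *If $\epsilon_1\le\epsilon_2$, then $\mathcal C_{\rm full}(\epsilon_2)\subseteq\mathcal C_{\rm full}(\epsilon_1)$.*
3. ***Recovery.*** *The set $\mathcal C_{\rm full}(\epsilon)$ contains $\{x\mid h(x)\ge M\epsilon\}\times\mathcal Z$.*

*In particular, the fast subsystem is transparent.* □

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $(w,\nu)$ be a leak at $(x_0,\bar u)$, and fix $\alpha$ as in Definition 1. In each case below, there are $\eta_0,\epsilon_0,d>0$ such that, for all $\eta\in(0,\eta_0]$ and $\epsilon\in(0,\epsilon_0]$, the triple $(h,\alpha,\eta)$ is a filter and the stated violation occurs in (2)–(3).*

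1. ***Stabilizable plants.*** *Consider any plant with $f(x_0)+G(x_0)\bar u=0$, a stabilizable linearization at $(x_0,\bar u)$, and $\nu\in\operatorname{range}G(x_0)^\top$. There are a quadratic $h$ and a point $x^\circ$ with $h(x^\circ)>0$, both independent of $\eta$ and $\epsilon$, such that a smooth periodic nominal input drives the system from $(x^\circ,z^{\rm eq}(x^\circ,\bar u))$ to $h\le-d$.*

2. ***Loss of every safe state.*** *Suppose that $g$ and $c$ do not depend on $x$, and consider $\dot x=y-\bar u$ on $\mathbb R^m$. Let $h$ be any $C^2$ function with nonempty compact $\mathcal C$ and $\nabla h\ne0$ on $\{h=0\}$. From every initial state in $\mathcal C\times\mathcal Z$, some nominal input drives the system to $h\le-d$.*

*In particular, a fast subsystem with a leak is not transparent.* □

The range condition is automatic if $G(x_0)$ has full column rank. Consequently, for a split subsystem independent of $x$ and satisfying Assumptions 1–3, one plant is enough to test transparency. Given any plant with a stabilizable linearization and full column rank at an equilibrium with interior command, all its filters lift if and only if an integrator exists.

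Theorem 3 is consistent with [12], because the harmful input has a period proportional to $\epsilon$. It does not exclude safety with larger margins, with rate-restricted nominal inputs, or with other filter architectures.

The idea behind Theorem 1 is that a filter leaves the command free to move within a hyperplane, so the area must have no component normal to that hyperplane. With independent blocks, a large motion of one command can be balanced by a small motion of another. The second block then behaves almost linearly and cannot cancel the area of the first. With coupled dynamics, the conditions for different hyperplanes force the step-response areas, normalized at a reference state, to be affine in the command. This yields (5).

### A. Interpretation through a Toy Example

Consider $\dot x=y_1+y_2-9$ with two rotors (6), $\mathcal U=[1,9]^2$, and $\mathcal Z=[1,3]^2$. For a direct calculation, take the unbounded safe set $x\ge0$, with $\alpha(h)=h=x$ and $\eta=1$. The filter imposes

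$$u_1+u_2\ge10-x.$$

Let the nominal input alternate between $(1,9)$ and $(9,1)$ every $2\epsilon$ time units. The filter does not intervene while $x\ge0$, and the reduced model predicts $\dot x=1$.

*Speed-commanded rotors.* Model (6a) gives

$$u_i-y_i=\frac{d\,\omega_i^2}{d\tau}+(\sqrt{u_i}-\omega_i)^2.\tag{8}$$

In the attracting periodic regime, $|\sqrt{u_i}-\omega_i|=(1+\tanh1)e^{-\tau}$ on each half-period $\tau\in[0,2]$. The last term of (8) therefore has mean $\tanh1$, and $\dot x$ has mean $1-2\tanh1\approx-0.52$. Safety is lost from every initial state and for every $\epsilon>0$.

*Torque-commanded rotors.* Model (6b) has the integrator $\psi=(\omega_1,\omega_2)$. The function $V_\epsilon=x-\epsilon(6-\omega_1-\omega_2)$ satisfies $\dot V_\epsilon\ge-V_\epsilon+1-4\epsilon$. Safety holds for every nominal input if $\epsilon\le1/4$ and $x(0)\ge4\epsilon$.

## VI. Worked Examples

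### A. Plants with Several Actuators

Whenever Assumption 1 holds, the following subsystems are transparent by Theorem 2.

- *Linear dynamics.* If $g=A(z-z^{\rm eq})$ and $y=u+C(z-z^{\rm eq})$ with $A$ Hurwitz, take $\psi=-CA^{-1}z$. This includes the motors of [12].
- *Magnetic saturation.* If $\epsilon\frac{d}{dt}\lambda(I)=R(u-I)$ and $y=I$, where $\lambda$ is a nonlinear flux and $u$ is the steady-state current, take $\psi=R^{-1}\lambda(I)$.
- *Integral action.* If a state obeys $\epsilon\dot q=K(u-y)$ with $K$ invertible, take $\psi=K^{-1}q$.

By (8), a speed-commanded rotor has excursions with nonzero area. The same holds for the rate limiter $\epsilon\dot y=\tanh(u-y)$. Its response to a step of size $s$ has area

$$F(s)=\int_0^s\frac{\sigma}{\tanh\sigma}\,d\sigma.$$

For two steps of size $s>0$ followed by one of size $-2s$, the area tends to $2F(s)-F(2s)<0$ as the dwell times grow. By Theorem 1, a split subsystem containing either of these as a block is not transparent.

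### B. Plants with an Online Allocation Algorithm

The Newton flow (7b) has the integrator $\psi=c$ and is transparent.

For the gradient flow (7a), suppose that $J^\top J$ is not a multiple of the identity at some equilibrium with interior command. Then the second statement of Theorem 1 applies, and (5) becomes

$$(\partial_z\psi+u\,\partial_z\varphi)J^\top(u-c)=u-c.$$

The quadratic terms in $u$ give $\partial_z\varphi=0$, and the linear terms give $\partial_z\psi=J^{-\top}$. Thus, the gradient flow is transparent if and only if the rows of $J^{-\top}$ are gradients. For $c(z)=(z_1,\,2z_2+z_1^2)$, the first row is $(1,-z_1)$, so transparency fails.

### C. Role of the Clock and of the Hypotheses

*The clock cannot be omitted.* Let $T=\operatorname{diag}(1,2)$ and $\ell\ne0$. On small sets around the origin, consider

$$\epsilon(T+u\ell^\top)\dot z=u-z,\qquad y=z.$$

Identity (5) holds with $\psi=Tz$, $\varphi=\ell^\top z$, and $k>0$, so the subsystem is transparent. A long excursion from $a$ to $b$ and back has area tending to $(b-a)\ell^\top(b-a)$. Hence, there is no integrator with $\varphi=0$.

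*The structural hypotheses cannot be omitted.* Consider

$$\epsilon\dot z=\frac{u-z}{\sqrt{1+\|u-z\|^2}},\qquad y=z,\qquad\mathcal Z=\mathcal U.$$

This subsystem does not split, and its Jacobian at equilibrium is $-I$. It has no clocked integrator, since (5) would make $\sqrt{1+\|u-z\|^2}\,(u-z)$ polynomial in $u$.

Nevertheless, it is transparent. With $\beta_0,\beta,\gamma$ as in Appendix A, the function $e:=\max\{0,-\beta_0-\beta z\}$ satisfies $\epsilon\dot e\le-\sigma_0e+O(\epsilon)$ almost everywhere while $x\in\mathcal C$, where $\sigma_0:=(1+\operatorname{diam}^2\mathcal U)^{-1/2}$. Therefore, $V_\epsilon:=h-\epsilon(1+e/\sigma_0)$ satisfies $\dot V_\epsilon\ge-\gamma V_\epsilon+\eta-O(\epsilon)$.

For $m=1$, this is a transparent rate limiter. By Theorem 1, two independent copies of it are not transparent.

## VII. Conclusions

We studied when a reduced-order CBF filter keeps its guarantee against all nominal inputs in the presence of stable fast dynamics. For independent blocks with a reachability property, this holds for all filters exactly when the fast state contains an integral of the tracking error. For coupled analytic dynamics with a generic linearization and at least two commands, the same structure is necessary up to a change of clock. Two questions remain open: the exact condition when the clock rate changes sign, and the classification of coupled subsystems with an eigenvalue of geometric multiplicity $m$.

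## Appendix

### A. Proof of Theorem 2

Decreasing $\eta$ enlarges $\mathcal U_\eta$, so we may assume $\eta\le1$. Choose $\gamma>0$ with $\alpha(h)\le\gamma h$ on $\mathcal C$, and define

$$\beta_0:=\nabla h^\top f+\gamma h-\eta,\qquad\beta:=\nabla h^\top G.$$

Along a filtered solution, while $x\in\mathcal C$, we have

$$\beta_0+\beta u\ge0,\qquad\dot h=-\gamma h+\eta+\beta_0+\beta y.\tag{9}$$

Set

$$W:=\beta_0\varphi-\beta\psi+M_0,$$

where $M_0$ is chosen so that $W\ge1$ on $\mathcal C\times\mathcal Z$ for all $\eta\in[0,1]$. By (5), (9), and $k\ge0$,

$$\partial_zW\,g=\beta_0(1-k)-\beta(ku-y)=\beta_0+\beta y-k(\beta_0+\beta u)\le\beta_0+\beta y.$$

Let $M$ bound both $W$ and $\gamma W+\|\partial_xW\|\,\|f+Gc\|$ for $x\in\mathcal C$, $z\in\mathcal Z$, $u\in\mathcal U$, and $\eta\in[0,1]$. Then, almost everywhere,

$$\dot V_\epsilon=\dot h-\partial_zW\,g-\epsilon\,\partial_xW\,\dot x\ge-\gamma V_\epsilon+\eta-\epsilon M.$$

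Suppose that $\epsilon\le\eta/M$ and $V_\epsilon\ge0$ initially. Then $V_\epsilon\ge0$ for as long as $x\in\mathcal C$. During this time $h\ge\epsilon W\ge\epsilon$, so $x$ cannot reach the boundary of $\mathcal C$. This proves invariance. Nesting and recovery follow from $1\le W\le M$. ∎

### B. Auxiliary Results on Step Responses

Let Assumptions 1 and 2 hold. For $a\in\operatorname{int}\mathcal U$, define

$$\Psi_a(x,z):=\int_0^\infty(y(\tau)-a)\,d\tau,$$

where $y$ is the response of (4) from $z$ to the constant command $a$.

**Lemma 1.** *The map $\Psi$ is smooth in $(a,x,z)$ on the open set where $z$ lies in the basin of $z^{\rm eq}(x,a)$. If $g$ and $c$ are analytic in $(z,u)$, then $\Psi_a(x,\cdot)$ is analytic on this basin, which is connected and contains $\mathcal Z$.*

*Proof.* The implicit function theorem continues $z^{\rm eq}(x,a)$ to a smooth branch of stable equilibria. For nearby parameters, this branch attracts the point $z^{\rm eq}(x,a)\in\mathcal Z$, so it coincides with $z^{\rm eq}$. Openness follows from local exponential stability and continuous dependence.

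In the coordinate $\tilde z=z-z^{\rm eq}(x,a)$, both the vector field and $y-a$ vanish at $\tilde z=0$ for all parameters. Each derivative of $\tilde z(\tau)$ with respect to $(a,x,z)$ solves a linear equation whose matrix tends to a Hurwitz matrix. Its forcing is bounded by a multiple of $\tilde z$ and of derivatives of lower order. By induction, all these derivatives decay exponentially, locally uniformly. We may therefore differentiate under the integral.

In the analytic case, the exponential estimate holds on a complex neighborhood of the equilibrium, so $\Psi_a$ is holomorphic there. The identity $\Psi_a(z)=\int_0^T(y-a)\,d\tau+\Psi_a(z(T))$ extends analyticity to the basin. Trajectories connect every point of the basin to the equilibrium. ∎

We now fix $x$, omit it from the notation, and define

$$\Delta_a(z,u):=\partial_z\Psi_a(z)\,g(z,u)-u+c(z,u).$$

The definition of $\Psi_a$ and Assumption 2 give

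$$\Delta_a(z,a)=0,\qquad\Delta_a(z^{\rm eq}(u),u)=0.\tag{10}$$

The response to an excursion at $a$ starts at $z^{\rm eq}(a)$ and converges to it. Hence, if $w=a$ on $[T,\infty)$,

$$\mathcal E(w)=-\int_0^T\Delta_a(z(\tau),w(\tau))\,d\tau.\tag{11}$$

**Lemma 2.** *Let $a\in S\subseteq\mathcal U$, and suppose that $\nu^\top\mathcal E(w)=0$ for all excursions at $a$ with values in $S$. Then $\nu^\top\Delta_a(z,u)=0$ for every $u\in S$ and every $z$ in the closure of the set reachable from $z^{\rm eq}(a)$ with piecewise continuous commands in $S$.*

*Proof.* Steer to a reachable $z$, hold $u$ for a time $s\ge0$, and then return the command to $a$. Differentiating (11) at $s=0$ gives $\nu^\top\Delta_a(z,u)=0$. Continuity extends this to the closure. ∎

### C. Proof of Theorem 3

*Step 1: a leak can be repeated.* Put $\bar z:=z^{\rm eq}(x_0,\bar u)$. By (11), the area is continuous under $L^1$ perturbations of $w$ on a fixed interval. The set $\{u\in\mathcal U\mid\nu^\top(u-\bar u)=0\}$ is convex. After a shift and a mollification, we may thus assume that $w$ is smooth and equals $\bar u$ near $0$ and on $[T,\infty)$. Write $E:=\nu^\top\mathcal E(w)>0$.

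For $P>T$, the response to $w$ from any $z(0)\in\mathcal Z$ satisfies

$$\int_0^P\nu^\top(y-\bar u)\,d\tau=\left[\int_0^T\nu^\top(y-\bar u)\,d\tau+\nu^\top\Psi_{\bar u}(z(T))\right]-\nu^\top\Psi_{\bar u}(z(P)).$$

The bracket equals $-E$ when $z(0)=\bar z$. Choose $r>0$ so that it is at most $-3E/4$ on $\mathcal Z_r:=\mathcal Z\cap\mathbb B_r(\bar z)$. Convergence to $\bar z$ is uniform on the compact set $\mathcal Z$. We can therefore fix $P$ so that, from all of $\mathcal Z_r$, we have $\|z(P)-\bar z\|\le r/2$ and the integral is at most $-E/2$.

Set $\delta:=E/(6P)$. By Grönwall's inequality, there is $\omega>0$ with $\mathbb B_\omega(x_0)\subset\mathcal X$ and the following property. If $z(0)\in\mathcal Z_r$, and if $x(\tau)\in\mathbb B_\omega(x_0)$ and $\|u(\tau)-w(\tau)\|\le\omega$ on $[0,P]$, then

$$z(P)\in\mathcal Z_r,\qquad\int_0^P\nu^\top(y-\bar u)\,d\tau\le-2\delta P.\tag{12}$$

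If $g$ and $c$ do not depend on $x$, no closeness to $x_0$ is needed here or below. Let $w_P$ be the smooth periodic extension of $w|_{[0,P]}$.

*Step 2: the filter does not stop the leak.* Since $\bar u$ is interior, there is $u^+\in\mathcal U$ with $s:=\nu^\top(u^+-\bar u)>0$. Fix

$$0<\mu<\min\{\delta,\ s,\ s\omega/\operatorname{diam}\mathcal U\}.$$

Let $\mathcal Y$ be a compact set containing $\mathcal U$ and $c(\mathcal Z\times\mathbb B_\omega(x_0)\times\mathcal U)$. Suppose that $h(\bar x)=0$ and $\|\bar x-x_0\|<\omega$, and that, for some $\kappa>0$, the following holds at $x=\bar x$:

$$\max_{v\in\mathcal Y}\left|\kappa^{-1}\nabla h(x)^\top(f(x)+G(x)v)-\nu^\top(v-\bar u)\right|<\mu/2.\tag{13}$$

Choose a ball $\mathbb B_{2\rho}(\bar x)\subset\mathbb B_\omega(x_0)$ on which (13) holds and $|\alpha(h)|\le\kappa\mu/4$. Let $\eta\le\eta_0:=\kappa\mu/4$. On this ball, the filter constraint divided by $\kappa$ differs from $\nu^\top(u-\bar u)\ge0$ by at most $\mu$.

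Consequently, $u^+$ is strictly feasible. The projection (2) is then continuous in the state and the nominal input, and solutions exist. Moreover, the command

$$w_P+\frac{\mu}{s}(u^+-w_P)$$

is feasible and lies within $\omega$ of $w_P$. Hence, with $u^{\rm des}(t):=w_P(t/\epsilon)$, the output of (2) lies within $\omega$ of $u^{\rm des}(t)$.

The speed of $x$ is bounded independently of $\epsilon$. Thus, there is $t_1>0$ such that solutions starting in $\mathbb B_\rho(\bar x)$ stay in $\mathbb B_{2\rho}(\bar x)$ on $[0,t_1]$. For $\epsilon\le\epsilon_0:=t_1/P$, choose a multiple $t_2$ of $\epsilon P$ in $[t_1/2,t_1]$. By (13),

$$\dot h\le\kappa\,(\nu^\top(y-\bar u)+\delta).$$

If $z(0)\in\mathcal Z_r$, applying (12) to each period gives

$$h(x(t_2))\le h(x(0))-\kappa\delta t_1/2.$$

Put $d:=\kappa\delta t_1/4$, and let $\mathcal N\subset\mathbb B_\rho(\bar x)$ be an open ball around $\bar x$ on which $h\le d$. Every solution starting in $\mathcal N\times\mathcal Z_r$ reaches $h\le-d$.

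*Step 3: stabilizable plants.* Let $(A_s,B_s)$ be the linearization, with $B_s=G(x_0)$. Choose $K$ and $Q\succ0$ such that

$$(A_s+B_sK)^\top Q+Q(A_s+B_sK)=-I.$$

With $\xi:=x-x_0$, set $h:=\ell^2-\xi^\top Q\xi$. For small $\ell>0$ and $x\in\mathcal C$, the command $\bar u+K\xi$ belongs to $\mathcal U$ and gives $\nabla h^\top(f+Gu)\ge\|\xi\|^2/2$. The function $\|\xi\|^2/2+\alpha(h)$ has a positive minimum on $\mathcal C$. Hence, $(h,\alpha,\eta)$ is a filter for all small $\eta$.

The range condition provides $\zeta$ and $c_0>0$ with $\zeta^\top Q\zeta=1$ and $B_s^\top Q\zeta=c_0\nu$. At the boundary point $\bar x:=x_0-\ell\zeta$, uniformly in $v\in\mathcal Y$,

$$\nabla h^\top(f+Gv)=2\ell c_0\left(\nu^\top(v-\bar u)+O(\ell)\right).$$

Fix $\ell$ small enough that $\|\bar x-x_0\|<\omega$, that (13) holds with $\kappa=2\ell c_0$, and that $z^{\rm eq}(x,\bar u)\in\mathcal Z_r$ on $\mathcal C$. After decreasing $\eta_0$ if needed, Step 2 proves the first statement for any $x^\circ\in\mathcal N$ with $h(x^\circ)>0$.

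A plant satisfying these hypotheses always exists: take $G=e_1\nu^\top$ and $f(x)=-(x-x_0)-G\bar u$, where $e_1$ is a unit vector. Thus, a leak rules out transparency.

*Step 4: every initial state.* Consider now $\dot x=y-\bar u$. The command $\bar u+\sigma\nabla h$, with $\sigma>0$ small, shows that $(h,\alpha,\eta)$ is a filter for small $\eta$.

Fix $x'\in\mathcal C$. Its connected component $\mathcal C'$ is a compact manifold with boundary, and its interior is connected. A minimizer $\bar x$ of $\nu^\top x$ on $\mathcal C'$ satisfies $h(\bar x)=0$ and $\nabla h(\bar x)=\kappa\nu$ with $\kappa>0$. The left-hand side of (13) vanishes there, so Step 2 provides a ball $\mathcal N$.

Construct a piecewise linear path $q(t)$ from $x'$ as follows. If $h(x')=0$, first move briefly in the direction $\nabla h(x')$. Then follow a polygon in $\{h>0\}$, at small speed, to a point of $\mathcal N$. Finally, rest for one time unit. The speeds can be chosen so that $\bar u+\dot q\in\mathcal U$ and $\nabla h(q)^\top\dot q+\alpha(h(q))$ has a positive lower bound.

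Apply the piecewise constant command $\bar u+\dot q$. On each of its finitely many pieces, $y$ converges exponentially to the command, uniformly over $\mathcal Z$. Therefore,

$$\|x(t)-q(t)\|\le\|x(0)-x'\|+O(\epsilon).$$

For $x(0)$ near $x'$ and small $\eta$ and $\epsilon$, the filter constraint holds strictly, so the filter leaves this command unchanged. The final state lies in $\mathcal N\times\mathcal Z_r$, and we continue with the input of Step 2. Finitely many such neighborhoods cover $\mathcal C$, which gives common values of $\eta_0$, $\epsilon_0$, and $d$. ∎

### D. Proof of Theorem 1. Part I: Independent Blocks

Fix $(x,\bar u)$. We first show that an excursion with nonzero area produces a leak at the same point. Since the subsystem splits,

$$\mathcal E(w)=(\mathcal E_1(w_1),\mathcal E_2(w_2)).$$

By symmetry, suppose that $E_1:=\mathcal E_1(w_1)\ne0$. Take a unit vector $e$ in the command space of the second block. For $\sigma>0$, define

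$$w_2^\sigma:=\bar u_2-\sigma e\,E_1^\top(w_1-\bar u_1),\qquad w^\sigma:=(w_1,w_2^\sigma),\qquad\nu:=(\sigma E_1,e).$$

For small $\sigma$, the command $w^\sigma$ is an excursion, and $\nu^\top(w^\sigma-\bar u)\equiv0$.

Differentiating the first identity in (10) gives $\partial_z\Delta_{\bar u}=0$ at $(z^{\rm eq}(\bar u),\bar u)$. Differentiating the second then gives $\partial_u\Delta_{\bar u}=0$ there. Along the excursion $(\bar u_1,w_2^\sigma)$, the state and the command stay within $O(\sigma)$ of this point on the fixed interval $[0,T]$. By (11), its area is $O(\sigma^2)$, so $\mathcal E_2(w_2^\sigma)=O(\sigma^2)$. Thus,

$$\nu^\top\mathcal E(w^\sigma)=\sigma\|E_1\|^2+O(\sigma^2)>0$$

for small $\sigma$, and $(w^\sigma,\nu)$ is a leak. By Theorem 3, (a) implies (b). This implication does not use Assumption 3.

Next, fix any $\bar u\in\operatorname{int}\mathcal U$, and suppose that all excursions at $(x,\bar u)$ have zero area, for every $x$. Lemma 2, with $S=\mathcal U$ and arbitrary $\nu$, gives $\Delta_{\bar u}=0$ on $\mathcal R(x)\times\mathcal U$. By Assumption 3, this holds on $\mathcal Z\times\mathcal U$, either directly or by Lemma 1 and analytic continuation. Hence, $\Psi_{\bar u}$ is an integrator.

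This proves that (b) implies (c). Its contrapositive, combined with the construction above, proves the final assertion about leaks. Theorem 2 shows that (c) implies (a). ∎

### E. Proof of Theorem 1. Part II: Coupled Dynamics

By Theorems 2 and 3, it suffices to construct a clocked integrator when there is no leak. Fix $x$.

*Step 1: most hyperplanes preserve controllability.* Let $(A(a),B(a))$ be the linearization of (4) at the equilibrium with command $a$, and put $\Pi_\nu:=\|\nu\|^2I-\nu\nu^\top$. Call $(a,\nu)$ *good* if $\nu\ne0$ and $(A(a),B(a)\Pi_\nu)$ is controllable.

Take $a$ as in the hypothesis. By the Hautus test [21], a pair $(a,\nu)$ with $\nu\neq0$ fails to be good only if a left eigenvector $q$ of $A(a)$ satisfies $qB(a)\in\mathbb C\nu^\top$. Controllability gives $qB(a)\ne0$, so $\nu^\top$ then lies in the image of a left eigenspace under $B(a)$. These images are finitely many subspaces of dimension less than $m$. Some real $\nu$ avoids all of them, so a good pair exists.

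The minors of the controllability matrix are analytic on the connected set $\operatorname{int}\mathcal U\times\mathbb R^m$. Therefore, good pairs are dense.

*Step 2: a relation between step responses.* For a good pair, let

$$S:=\{u\in\mathcal U\mid\nu^\top(u-a)=0\}.$$

There is no leak with normal $\nu$ or $-\nu$, so Lemma 2 applies. A system with a controllable linearization reaches a neighborhood of its equilibrium with small continuous inputs [21]. Thus, for each $u\in S$, the function $\nu^\top\Delta_a(\cdot,u)$ vanishes near $z^{\rm eq}(a)$. By Lemma 1, it vanishes on $\mathcal Z$.

Now take any $a,u\in\operatorname{int}\mathcal U$ and any nonzero $\nu\perp(u-a)$. Approximate $(a,\nu)$ by good pairs, and project $u$ onto the corresponding hyperplanes. Passing to the limit gives

$$\nu^\top\Delta_a(z,u)=0\qquad\text{for all }z\in\mathcal Z.\tag{14}$$

Along a trajectory in $\mathcal Z$ with constant command $u$, the derivative of $\nu^\top(\Psi_a-\Psi_u)$ is $\nu^\top(\Delta_a-\Delta_u)(z,u)$. It vanishes by (10) and (14). All these trajectories have the same limit, so $\nu^\top(\Psi_a-\Psi_u)$ is constant on $\mathcal Z$.

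Fix $z_*\in\mathcal Z$, independently of $x$, and put $F_a(z):=\Psi_a(z)-\Psi_a(z_*)$. We have shown that

$$F_a(z)-F_b(z)\in\mathbb R\,(a-b)\qquad\text{for all }a,b\in\operatorname{int}\mathcal U,\ z\in\mathcal Z.\tag{15}$$

*Step 3: the dependence on the command is affine.* Fix $z$, and write $F_a-F_b=\lambda_{ab}(a-b)$ for $a\ne b$. For three noncollinear commands $a,b,b'$,

$$(\lambda_{ab}-\lambda_{ab'})(a-b)+(\lambda_{bb'}-\lambda_{ab'})(b-b')=0,$$

so the three coefficients agree. Since $m\ge2$, two pairs sharing a point can be compared through a command lying on neither of their lines. Any two pairs are linked by a third. Hence, all the coefficients have a common value $\varphi(z)$, and

$$F_a(z)=\psi(z)+\varphi(z)\,a\qquad\text{for all }a\in\operatorname{int}\mathcal U,\ z\in\mathcal Z.\tag{16}$$

For two fixed distinct interior commands $a_1,a_2$, we have

$$\varphi=\frac{(a_1-a_2)^\top(F_{a_1}-F_{a_2})}{\|a_1-a_2\|^2},\qquad\psi=F_{a_1}-\varphi\,a_1.$$

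By Lemma 1, these formulas define smooth functions of $(x,z)$ near $\mathcal X\times\mathcal Z$.

Finally, set $a=u$ in (16) and differentiate along the trajectory with constant command $u$, which remains in $\mathcal Z$. By (10),

$$u-c=\partial_z\psi\,g+u\,\partial_z\varphi\,g.$$

This is (5) for $u\in\operatorname{int}\mathcal U$, and it extends to $\mathcal U$ by continuity. ∎

### F. Proof of Theorem 1. Part III: Fragility

Choose $a,b\in\operatorname{int}\mathcal U$ with $z^{\rm eq}(x_0,a)\ne z^{\rm eq}(x_0,b)$, and a unit vector $v\perp(b-a)$. The perturbed output agrees with $c$ at equilibria, so Assumptions 1 and 2 still hold.

Consider the excursion at $(x_0,a)$ that holds $b$ for a time $T$. As $T\to\infty$, its area for the perturbed subsystem tends to

$$-\Psi_b(z^{\rm eq}(a))-\Psi_a(z^{\rm eq}(b))-\theta I_0v.$$

Here, $\Psi$ refers to the original subsystem, and $I_0>0$ is the integral of $\|g\|^2$ over the two step responses. The component of this limit along $v$ vanishes for exactly one $\theta$. For any other $\theta$ and large $T$, the excursion is a leak with $\nu=v$ or $\nu=-v$. Theorem 3 completes the proof. ∎
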